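# WHAT DOES COMPLEMENTARITY COST A TYPED MEMORY? A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed memory writes each item into one of $K$ subspaces of dimension $b$. A recent theory of such memories requires the subspaces to be mutually orthogonal, or *complementary*. We determine the cost of that requirement. In the worst case, the best complementary memory retains a fraction $\Theta\big(\sqrt{(b+\log K)/(Kb)}\big)$ of the content retained by the best memory with overlapping types. Orthogonalizing by QR in a fixed order can leave a fraction $1/K$. Shuffling the types first leaves every item at least $\sqrt{2/K}-1/(2K)$ in expectation, and uses no labels. The exact constant of shuffled QR is $3/4$ for two types and $2/3$ for three, and in these cases no method has a better constant valid for all $b$. The law extends to items written to several types. For items lying in the original subspaces, a single decomposition attains it. For arbitrary items, every deterministic label-free rule falls to order $1/K$. As a corollary, any $N$ unit vectors in $\mathbb R^{2N}$ have a common orthonormal basis in which each has a coordinate of size at least $c(\log N/N)^{1/4}$, and this order is sharp.

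## 1 INTRODUCTION

**The problem.** Anonymous (2026) models a memory type as a subspace of a frozen representation space, and scores a memory by the energy each item keeps in the type it is written to. That paper shows that typing adds no capacity at matched total rank $B=Kb$. Typing does save storage, since an item occupies $b$ coordinates instead of $B$. The analysis takes both the stored types and the subspaces generating the stream to be orthogonal, although its recovery assumption asks only for a positive angle between the latter. The closed-form estimator enforces orthogonality by a QR factorization of the stacked bases. We ask how much content is lost when the natural types overlap and the memory's types may not.

**A running example.** Let preferences lie along $e_1$, page states along $e_2$, and procedures along $(e_1+e_2+e_3)/\sqrt3$. Three overlapping types of dimension one store everything exactly. QR in the listed order returns the coordinate axes, and a procedure keeps $1/3$ of its energy. It keeps $2/3$ if procedures are processed second, and everything if they are processed first. The average is $2/3$. We show that no item has a lower average, relative to what it kept before, for any three subspaces.

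**The challenge.** If every item must keep its original type, the question is one of quantum state discrimination, and $K$ identical subspaces force the fraction $1/K$. A memory is free to merge types, split them, and reroute individual items. A guarantee has to use this freedom without knowing which items matter. An impossibility result has to hold against all decompositions and routers at once.

**Our approach.** Consider a random sample of $m$ types. If its span already holds much of an item's energy, then one of $m$ blocks holds a $1/m$ share of it. If not, the item's own type joins the sample with probability $m/K$ and contributes the missing energy. The two cases balance at $m\approx\sqrt K$. A Gaussian stream whose dimension sits at this balance defeats every complementary memory.

**Contributions.**

- We find the exact guarantee of shuffled QR for every $K$, and show that it is optimal among all methods for $K\le3$ (Theorem 1, Proposition 1). The main experiments of Anonymous (2026) use $K=3$.
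- We determine the cost of complementarity up to absolute constants for all $K$ and $b$, including a logarithmic gain for narrow types and an extension to multiple writes (Theorem 2).
- We determine how the cost depends on the angle between wide types, and when randomization is necessary (Proposition 3, Theorem 3).

## 2 METHOD

Throughout, $K\ge2$, $B=Kb\le d$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

### 2.1 Layouts and retained content

**Definition 1 (Layout).** A *layout* $\mathcal S$ is a family of at most $K$ subspaces $S_\tau\subseteq\mathbb R^d$ of dimension at most $b$, with projectors $P_\tau$. It is *complementary* if the subspaces are mutually orthogonal. We write complementary layouts as $\mathcal Q$, with projectors $Q_j$.

Let $S_T=\sum_{\tau\in T}S_\tau$. An item $z$ that may be written to $s$ types, $1\le s\le K$, retains

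$$R_s(\mathcal S,z)=\max_{|T|\le s}\|P_{S_T}z\|^2 .$$

A *target* is a probability measure $\omega$ on the unit sphere, and coverage is $\mathcal C_s(\mathcal S)=\mathbb E_{z\sim\omega}R_s(\mathcal S,z)$. For a finite stream with target shares $\omega_t$, the quantity $\mathcal C_1$ is the retained-content coverage $\mathcal C^{\rm rt}$ of Anonymous (2026) under the best router. Every $R_s(\mathcal S,\cdot)$ is 2-Lipschitz on the sphere, so finite streams approximate any target uniformly over layouts.

**Definition 2 (Retention ratio).**

$$\rho(K,b)=\inf_{d\ge B,\ \omega}\ \frac{\max_{\mathcal Q\text{ complementary}}\mathcal C_1(\mathcal Q)}{\max_{\mathcal S}\mathcal C_1(\mathcal S)} .$$

Both sides have the same total rank budget and the same storage per item, and both know the target.

### 2.2 Shuffled QR

**Algorithm 1.** Draw a uniform permutation $\pi$ of the types. Put $H_0=\{0\}$ and $H_k=S_{\pi(1)}+\dots+S_{\pi(k)}$. Return $Q_k=P_{H_k}-P_{H_{k-1}}$ for $k\le K$, and write each item to the block where it has the most energy.

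This is block Gram–Schmidt in random order. It does not see the target, and no type gains dimension.

**Theorem 1 (Guarantee for every item).** *For every layout and every $z\in\mathbb R^d$, Algorithm 1 satisfies*

$$\mathbb E\,R_1(\mathcal Q,z)\ge\gamma_K\,R_1(\mathcal S,z),\qquad \gamma_K=\min_{m\in\{1,\dots,K\}}\Big(\frac1m+\frac{m-1}{2K}\Big)\ge\sqrt{\frac2K}-\frac1{2K}.$$

*In particular, $\rho(K,b)\ge\gamma_K$.*

A fixed order guarantees exactly $1/K$. The $K$ blocks together contain every $S_\tau$, which gives the lower bound. The lines through $e_1,\dots,e_{K-1}$ and $e_1+\dots+e_K$ attain it.

### 2.3 The square-root law

Put

$$L=\log\frac Ks,\qquad \beta=\frac{s(b+L)}{B}\in\Big[\frac sK,1\Big].$$

**Definition 3 (Stability).** For $0<\alpha\le1$, a layout is *$\alpha$-stable* if $\sum_{\tau\in T}P_\tau\succeq\alpha P_{S_T}$ whenever $|T|\le s$.

This is a lower restricted-isometry condition. When $s=1$, every layout is 1-stable.

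**Algorithm 2.** Set $m=\lceil K\sqrt\beta\,\rceil$ and run Algorithm 1 for $m$ steps. With probability $1/2$, return $Q_1,\dots,Q_m$. Otherwise enlarge $H_m$ to dimension $mb$, draw a uniformly random orthonormal basis of it, and cut the basis into $m$ blocks of size $b$.

**Theorem 2 (Square-root law).** *For all $K$, $b$ and $s$:*

*(i) For every $\alpha$-stable layout and every $z\in\mathbb R^d$, Algorithm 2 satisfies $\mathbb E\,R_s(\mathcal Q,z)\ge c\,\alpha\sqrt\beta\,R_s(\mathcal S,z)$.*

*(ii) There are a $\frac19$-stable layout and a target on $B$ items such that $\mathcal C_1(\mathcal S)=1$, while $\mathcal C_s(\mathcal Q)\le C\sqrt\beta$ for every complementary $\mathcal Q$. This holds even if $\mathcal Q$ may have arbitrarily many types.*

*Consequently,*

$$\rho(K,b)\asymp\sqrt{\frac{b+\log K}{Kb}} .$$

**Remark 1 (Complementarity lands at the geometric mean).** A flat store with $b$ coordinates per item retains, in the worst case, $1/K$ of what overlapping types retain. For $b\ge\log K$, complementary types retain order $1/\sqrt K$, and order $\sqrt K$ of them already suffice. Widening the types is an expensive remedy. A type of dimension $sb$ splits into $s$ types of dimension $b$, so part (ii) shows that constant coverage can require order $B$ coordinates per item.

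## 3 STRESS TESTS

**Q1:** How sharp are the constants? **Q2:** Do large angles between types remove the cost? **Q3:** Is randomization necessary? Each question is answered by proof, with $s=1$.

**Q1: Constants.**

**Proposition 1 (Exact constants).**

*(i) For fixed $K$ and $b\to\infty$, there are layouts and targets with $\mathcal C_1(\mathcal S)=1$ on which QR in every order has coverage at most $\gamma_K+o(1)$.*

*(ii) For all $K$ and $b$, $\rho(K,b)\le\frac{K+1}{2K}+\frac3{\sqrt b}$. Hence*

$$\lim_{b\to\infty}\rho(2,b)=\tfrac34,\qquad\lim_{b\to\infty}\rho(3,b)=\tfrac23 .$$

Table 1: Worst-case retained fraction as $b\to\infty$.

| $K$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Fixed-order QR | 1/2 | 1/3 | 1/4 | 1/6 | 1/8 |
| Shuffled QR | **3/4** | **2/3** | 7/12 | 1/2 | 7/16 |
| Upper bound for all methods | **3/4** | **2/3** | 5/8 | 7/12 | 9/16 |

For many types, the leading constant $\sqrt2$ of shuffled QR can be improved.

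**Proposition 2 (Many wide types).** *If $K\to\infty$ and $b/\log K\to\infty$, then $2-o(1)\le\sqrt K\,\rho(K,b)\le4+o(1)$.*

**Q2: Angles.**

**Proposition 3 (Dependence on the minimum angle).** *Let $b\ge\log K$ and $0<\mu\le1$. Consider layouts with $\|P_\tau P_{\tau'}\|_{\rm op}\le\mu$ for $\tau\ne\tau'$, and targets supported on $\bigcup_\tau S_\tau$. The worst-case value of $\max_{\mathcal Q}\mathcal C_1(\mathcal Q)$ is*

$$\asymp\ \max\Big\{\frac1{1+K\mu^2},\ \frac1{\sqrt K}\Big\}.$$

Here $\mu$ bounds the cosine of the minimum principal angle. The full cost is already present at $\mu=K^{-1/4}$, where all pairwise angles tend to $90^\circ$.

**Q3: Randomization.** A decomposition chosen without labels must work for a target concentrated on any one item. Whether a deterministic choice can do so depends on where the items lie.

**Theorem 3 (Deterministic decompositions).**

*(i) If $d\ge2B$, every layout $\mathcal S$ admits a complementary layout with $R_1(\mathcal Q,z)\ge c\sqrt\beta$ for all unit $z\in\bigcup_\tau S_\tau$ simultaneously.*

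*(ii) For every $d\ge B$ there is a layout $\mathcal S$ such that, for every complementary layout $\mathcal Q$, some unit $z\in\mathbb R^d$ has $R_1(\mathcal S,z)\ge c$ and $R_1(\mathcal Q,z)\le C/K$.*

Taking $b=s=1$ in Theorems 3(i) and 2(ii) gives a statement in Euclidean geometry.

**Corollary 1.** *For $N\ge2$ and $d\ge2N$,*

$$\min_{v_1,\dots,v_N}\ \max_{(q_j)}\ \min_i\ \max_j\,|\langle v_i,q_j\rangle|\ \asymp\ \Big(\frac{\log N}N\Big)^{1/4},$$

*where the $v_i$ are unit vectors and $(q_j)$ ranges over orthonormal bases of $\mathbb R^d$.*

## 4 CONCLUSION

Requiring wide types to be orthogonal costs a worst-case factor of order $\sqrt K$ in retained content. With three types the factor is at most $3/2$, and it tends to $3/2$ as the types widen. Knowledge of the target does not improve these worst cases. A system that already orthogonalizes by QR can attain both by shuffling its types and rerouting its items.

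## A LIMITATIONS AND SCOPE

The results concern worst-case coverage with a fixed encoder. They make no prediction about task accuracy, for which Anonymous (2026) finds the complementarity penalty helpful. Our guarantees route by projected energy, which need not be a linear rule, and a rerouted item may acquire another type's decay rate. Our impossibility results hold for every router.

We do not determine the exact ratio for $K\ge4$, and Proposition 2 leaves a factor of two. We do not know whether stability is needed when $s>1$, or whether $d\ge2B$ is needed in Theorem 3(i).

## B RELATED WORK

**Orthogonalization with fixed labels.** Symmetric orthogonalization (Löwdin, 1950) corresponds to the pretty good measurement (Hausladen & Wootters, 1994). The closest quantitative work is Montanaro (2007), who bounds its success through pairwise overlaps and studies random ensembles. Lemma 3 below is his overlap bound written for subspaces. Alone, that bound has worst case $1/K$. Mixing it with the option of keeping one random type gives $1/\sqrt K$ for items on the union of the subspaces. That observation yields none of the exact constants, the logarithmic gain, or the converse against rerouting.

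**Optimizing over bases.** Designolle et al. (2021) minimize a different measure, robustness of coherence, over bases, and find extremal sets of qubit states. Corollary 1 answers an analogous question for the largest coordinate, in high real dimension. Charikar & Hu (2021) merge or separate nonnegative centroids to make them orthogonal. They compare with the best orthogonal solution, whereas we compare with the unconstrained one. Kelner et al. (2023) study auxiliary dictionaries for sparse combinations of ill-conditioned vectors, the case that Definition 3 excludes.

**Randomized orthogonalization and proof ideas.** Balabanov & Grigori (2021) and Detherage & Shah (2025) randomize factorizations with a view to cost, convergence and numerical stability. Playing the small size of a random sample against its chance of containing a decoding set is the idea of Katz & Trevisan (2000). Our completions of contractions to isometries are instances of Naimark dilation.

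## C THEORETICAL ANALYSIS: TOOLS AND PROOFS

**Tools at a glance.** We use four known facts.

- **(F1)** An $n\times r$ standard Gaussian matrix has norm above $\sqrt n+\sqrt r+t$ with probability at most $e^{-t^2/2}$. If $r\le n$, its least singular value is below $\sqrt n-\sqrt r-t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(F2)** If a closed set has standard Gaussian measure at least $1/2$, the points at distance more than $t$ from it have measure at most $\frac12e^{-t^2/2}$ (Borell, 1975).
- **(F3)** Independent standard Gaussians satisfy $\mathbb E\max_{i\le M}\xi_i^2\ge c(1+\log M)$.
- **(F4)** For every $n$, there are two orthonormal bases of $\mathbb R^n$ whose vectors $v_1,\dots,v_{2n}$ satisfy $\sum_i|\langle v_i,y\rangle|\ge c\sqrt n\,\|y\|$ for all $y\in\mathbb R^n$ (Kashin, 1977).

### C.1 Shuffled QR and exact constants

**Theorem 1 (proof).** Fix $z$ and a type $\tau$ with $f:=\|P_\tau z\|^2=R_1(\mathcal S,z)$. Put

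$$a_k=\mathbb E\,[R_1(\mathcal Q,z)\mid\pi(k)=\tau].$$

Given $\pi(k)=\tau$ and $j<k$, the first $j$ types form a uniform ordered sample of the other $K-1$ types. Thus $x_j=\mathbb E[\|Q_jz\|^2\mid\pi(k)=\tau]$ is the same for all $k>j$. Also $S_\tau\subseteq H_k$ gives $\sum_{j\le k}\|Q_jz\|^2\ge f$. Therefore

$$a_k\ge x_j\quad(j<k),\qquad a_k\ge f-\sum_{j<k}x_j .$$

Let $a=a_\ell$ be the smallest of the $a_k$. Then $x_j\le a$ for $j<\ell$, so $a_k\ge f-(k-1)a$ for $k\le\ell$. For $k>\ell$ the same inequality follows from $a_k\ge a_\ell\ge f-(\ell-1)a$. Hence

$$\mathbb E\,R_1(\mathcal Q,z)=\frac1K\sum_{k=1}^Ka_k\ \ge\ \frac1K\sum_{k=1}^K\max\{a,\ f-(k-1)a\}.$$

The right side is piecewise linear in $a$, with breakpoints $f/m$ for $m=1,\dots,K$. It decreases on $[0,f/K]$ and increases on $[f,\infty)$, so its minimum is at a breakpoint. At $a=f/m$ it equals

$$\frac fK\Big(\frac{m+1}2+\frac{K-m}m\Big)=f\Big(\frac1m+\frac{m-1}{2K}\Big).$$

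The lower bound on $\gamma_K$ is the AM–GM inequality. Averaging over a target shows that some order has $\mathcal C_1(\mathcal Q)\ge\gamma_K\mathcal C_1(\mathcal S)$. □

**Lemma 1 (Item-level routing gains little on a wide subspace).** *Let $z$ be uniform on the unit sphere of a $k$-dimensional subspace with projector $P$. For mutually orthogonal projectors $Q_j$,*

$$\mathbb E\max_j\|Q_jz\|^2\le\max_j\frac{\operatorname{tr}(Q_jP)}k+\sqrt{\frac2k}.$$

*Proof.* Let $A_j=PQ_jP$. Then $z^\top A_jz$ has mean $\operatorname{tr}A_j/k$ and second moment $\big((\operatorname{tr}A_j)^2+2\operatorname{tr}A_j^2\big)/(k(k+2))$. Its variance is thus at most $2\operatorname{tr}A_j^2/k^2$. Since $\sum_j\operatorname{tr}A_j^2\le\sum_j\operatorname{tr}A_j\le k$, the variances sum to at most $2/k$. The expected largest deviation from the means is at most the square root of this sum. □

**Proposition 1 (proof).** In both parts, the target picks a uniform type and then a uniform unit vector in it. So $\mathcal C_1(\mathcal S)=1$.

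*(i)* Let $m$ attain $\gamma_K$, and draw independent uniform $b$-dimensional subspaces of $\mathbb R^{mb}$. Fix an order $\pi$. Almost surely $Q_j$ has rank $b$ for $j\le m$ and vanishes for $j>m$.

Put $y_{jk}=\operatorname{tr}(Q_jP_{\pi(k)})/b$. For $j<k$ and $j\le m$, the two projectors are independent. So $y_{jk}$ is an average of terms $u^\top Q_ju$, each with $u$ uniform on the sphere of $\mathbb R^{mb}$. Each term has mean $1/m$ and variance at most $2/(m^2b)$, and hence $y_{jk}\to1/m$ in probability. Moreover $\sum_{j\le k}y_{jk}=1$, and $y_{jk}=0$ for $j>k$. Thus

$$\max_jy_{jk}\to\max\{1/m,\ 1-(k-1)/m\}.$$

These limits average to $\gamma_K$. Apply Lemma 1 and a union bound over the $K!$ orders.

*(ii)* We may assume $b\ge2$. Let $p=\lfloor b/2\rfloor$, take mutually orthogonal projectors $E_0,\dots,E_K$ of rank $p$, and set $P_\tau=E_0+E_\tau$.

Given $\mathcal Q$, assign each $\tau$ to a block maximizing $\operatorname{tr}(Q_jP_\tau)$. Suppose block $j$ receives $r_j$ types, and let $a_j=\operatorname{tr}(Q_jE_0)$, so that $\sum_ja_j\le p$. If $r_j=1$, the block's contribution to $\sum_\tau\max_j\operatorname{tr}(Q_jP_\tau)$ is at most $a_j+p$. If $r_j\ge2$, then $\operatorname{rank}Q_j\le2p+1$ bounds the contribution by

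$$r_ja_j+(2p+1-a_j)\le a_j+r_jp+1 .$$

The total is at most $(K+1)p+K$. Lemma 1 with $k=2p$ gives

$$\mathcal C_1(\mathcal Q)\le\frac{K+1}{2K}+\frac1{2p}+\frac1{\sqrt p},$$

and $p\ge b/3$ gives the stated bound. The limits follow from Theorem 1, since $\gamma_2=3/4$ and $\gamma_3=2/3$. □

### C.2 The square-root law

The value $m=\lceil K\sqrt\beta\,\rceil$ satisfies $s\le\sqrt{sK}\le m\le\min\{K,2K\sqrt\beta\}$.

**Theorem 2(i) (proof).** Fix $z$ and a set $T$ attaining $f=R_s(\mathcal S,z)$. Put $h=\mathbb E\|P_{H_m}z\|^2$.

*The QR branch.* For $k\le m$, let $y=z-P_{H_{k-1}}z$. Then $Q_kz=P_{H_k}y$, so $\|Q_kz\|\ge\|P_{\pi(k)}y\|$. Given the first $k-1$ types, each unused type comes next with probability at least $1/K$, and each used type has $P_\tau y=0$. Therefore

$$\mathbb E\big[\mathbf 1_{\{\pi(k)\in T\}}\|Q_kz\|^2\big]\ge\frac1K\,\mathbb E\sum_{\tau\in T}\|P_\tau y\|^2\ge\frac\alpha K\,\mathbb E\|P_{S_T}y\|^2\ge\frac\alpha K\Big(\frac f2-h\Big)_+ .$$

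The last step uses $f\le2\|P_{S_T}y\|^2+2\|P_{H_{k-1}}z\|^2$. At most $s$ of the indicators are nonzero. Summing over $k\le m$ shows that this branch retains at least $\alpha\sqrt\beta\,(f/2-h)_+$ in expectation.

*The rotation branch.* Let $V\supseteq H_m$ be the enlarged space. The coordinates of $P_Vz$ in the random basis have the law of $\|P_Vz\|\,g/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^{mb}$. Form $s$ disjoint groups of $M=\lfloor m/s\rfloor\ge\frac12\sqrt{K/s}$ blocks, and select the best block of each group. Since $\|g\|$ is independent of $g/\|g\|$, the expected retention is at least

$$\frac{hs}{mb}\,\mathbb E\max_{i\le M}X_i,$$

where the $X_i$ are independent $\chi^2_b$ variables. The expected maximum is at least $b$, and by (F3) it is at least $cL$. This branch therefore retains at least $c\,h\beta B/(mb)\ge c\sqrt\beta\,h/2$.

Average the two branches and use $(f/2-h)_++h\ge f/2$. □

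**Lemma 2 (A hard stream).** *Let $sb\le n\le B$ and $1\le u\le K$ be integers. There is an $n\times B$ matrix $G$, with columns $g_i$ divided into $K$ groups of size $b$, such that:*

*(a) For the target that gives $g_i/\|g_i\|$ the share $\|g_i\|^2/\|G\|_F^2$, every complementary layout in $\mathbb R^d\supseteq\mathbb R^n$, with any number of types, satisfies*

$$\mathcal C_s(\mathcal Q)\le\frac{\big(n+2\sqrt n+\sqrt{sbB}+\sqrt{6s(BL+bn)}\big)^2}{nB-\frac12\sqrt{nB}}\le C\Big(\frac nB+\frac{\beta B}n\Big).\tag{1}$$

*(b) If $\varepsilon:=5\sqrt{u(b+\log(K/u))/n}\le\frac12$, then any $u$ groups form a matrix whose singular values lie in $[(1-\varepsilon)\sqrt n,\ (1+\varepsilon)\sqrt n]$.*

*Proof.* Draw $G$ with independent standard Gaussian entries, and write $G_I$ for the columns indexed by $I$.

*Three events.* First, we require that every $G_I$ with $|I|=r\ge1$ split as

$$G_I=X+Y,\qquad\|X\|_{\rm op}\le\sqrt n+\sqrt r+2,\qquad\|Y\|_F^2\le6r\log(eB/r).\tag{2}$$

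By (F1), the admissible matrices $X$ have Gaussian measure at least $1/2$. By (F2) and $\binom Br\le(eB/r)^r$, the requirement fails with probability at most

$$\tfrac12\sum_{r=1}^B(eB/r)^{-2r}\le\tfrac12\sum_{r\ge1}e^{-2r}<0.08 .$$

Second, we require (b). Apply (F1) with $t^2=2u\log(eK/u)+10$, for which $\sqrt{ub}+t\le\varepsilon\sqrt n$. A union bound over the sets of $u$ groups gives failure probability at most $2e^{-5}<0.02$.

Third, we require $\|G\|_F^2\ge nB-\frac12\sqrt{nB}$. The mean is $nB$ and the variance is $2nB$, so Cantelli's inequality gives failure probability at most $8/9$.

The three failure probabilities sum to less than one. Fix a $G$ meeting all three requirements.

*An arbitrary layout and router.* Let $I_j$ be the set of items written to block $j$, and let $r_j=|I_j|$. Then $\sum_jr_j\le sB$. Let $\Pi$ project onto $\mathbb R^n$, and put $t_j=\|Q_j\Pi\|_F^2$. We have

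$$t_j\le b,\qquad\|Q_j\Pi\|_{\rm op}^2\le\min\{1,t_j\},\qquad\sum_jt_j\le n,$$

where the last inequality uses complementarity. Since $\log(ex)\le x$,

$$r\log(eB/r)=rL+r\log(esb/r)\le rL+sb .$$

So (2) gives

$$\|Q_jG_{I_j}\|_F\le\sqrt{t_j}\,(\sqrt n+2)+\sqrt{t_jr_j}+\sqrt{6(r_jL+sb\,t_j)} .$$

By the triangle inequality in $\ell_2$ over $j$,

$$\Big(\sum_j\|Q_jG_{I_j}\|_F^2\Big)^{1/2}\le n+2\sqrt n+\sqrt{sbB}+\sqrt{6s(BL+bn)} .$$

Squaring and dividing by $\|G\|_F^2$ gives the first bound in (1). The second follows from $sb\le n$ and $s(b+L)=\beta B$. □

**Theorem 2(ii) (proof).** If $\beta>10^{-4}$, the bound holds trivially with $C=100$ for a complementary $\mathcal S$ and any target on its union. Otherwise apply Lemma 2 with $n=mb$ and $u=s$. Let $S_\tau$ be the span of group $G_\tau$. Then $\mathcal C_1(\mathcal S)=1$, and (1) gives $\mathcal C_s(\mathcal Q)\le C\sqrt\beta$.

For stability, note that $\varepsilon\le5\beta^{1/4}\le\frac12$. For $|T|\le s$, part (b) gives

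$$\sum_{\tau\in T}P_\tau\succeq\frac1{(1+\varepsilon)^2n}\sum_{\tau\in T}G_\tau G_\tau^\top\succeq\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}P_{S_T}\succeq\frac19P_{S_T}.$$

The formula for $\rho$ is the case $s=1$ of parts (i) and (ii). □

### C.3 Many types and large angles

**Lemma 3 (Symmetric orthogonalization; after Montanaro, 2007).** *Stack orthonormal bases of the types in a set $T$ into a matrix $U$. Write $U=W\Gamma^{1/2}$, where $\Gamma=U^\top U$ and $W$ has orthonormal columns, with blocks $W_\tau$. For $\tau\in T$ and unit $z\in S_\tau$,*

$$\|W_\tau^\top z\|^2\ge\Big(\sum_{\sigma\in T}\|P_\sigma z\|^2\Big)^{-1}.$$

*Proof.* Write $z=Ux$, with $x$ a unit vector supported on block $\tau$. Then $\|W_\tau^\top z\|\ge x^\top W^\top Ux=x^\top\Gamma^{1/2}x$. Hölder's inequality gives

$$1=x^\top\Gamma x\le(x^\top\Gamma^{1/2}x)^{2/3}(x^\top\Gamma^2x)^{1/3}.$$

Finally, $x^\top\Gamma^2x=\|U^\top z\|^2=\sum_{\sigma\in T}\|P_\sigma z\|^2$. □

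**Proposition 2 (proof).** For the upper bound, take $s=1$ and $n=b\lceil\sqrt K\rceil$ in (1). The numerator is $(4+o(1))b^2K$ and the denominator is $(1+o(1))b^2K^{3/2}$.

For the lower bound, fix a target, an optimal layout and its router $a$. Put $A_\tau=\mathbb E[zz^\top\mathbf 1_{\{a(z)=\tau\}}]$. We may take $S_\tau$ to be a top-$b$ eigenspace of $A_\tau$, so that $A_\tau\succeq P_\tau A_\tau P_\tau$. Expanding the latter matrix in eigenvectors, it suffices to find a random complementary layout and a random map $j(\cdot)$ with

$$\mathbb E\|Q_{j(\tau)}z\|^2\ge(2-o(1))/\sqrt K\quad\text{for all }\tau\text{ and all unit }z\in S_\tau .$$

Independently draw a uniform type $\sigma$, a uniform set $T$ of $r=\lceil K^{3/4}\rceil$ types, and a uniform sign $\eta$. Let $W$ be as in Lemma 3. For large $K$ we have $(2r+1)b\le d$, so there is an isometry $J$ from $\mathbb R^{rb}$ into $(S_\sigma+\operatorname{range}W)^\perp$. The matrix

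$$W'=(I-P_\sigma)W+\eta J(W^\top P_\sigma W)^{1/2}$$

has orthonormal columns, all orthogonal to $S_\sigma$. Use $S_\sigma$ and the blocks of $W'$ as the layout. Send $\tau$ to $W'_\tau$ if $\tau\in T$, and to $S_\sigma$ otherwise.

Fix a unit $z\in S_\tau$ and put $x=\mathbb E\|P_\sigma z\|^2$. Lemma 3 and Jensen's inequality give $\mathbb E[\|W_\tau^\top z\|^2\mid\tau\in T]\ge1/(1+rx)$. Averaging over $\eta$ removes the cross term involving $J$. The triangle inequality in $L^2$ then gives

$$\mathbb E\|Q_{j(\tau)}z\|^2\ge\Big(1-\frac rK\Big)x+\frac rK\Big(\frac1{\sqrt{1+rx}}-\sqrt x\Big)_+^2 .$$

If $x\ge3/\sqrt K$, the first term suffices. Otherwise $x(1+rx)=O(K^{-1/4})$, and the right side is at least

$$(1-o(1))\Big(x+\frac1{K(x+1/r)}\Big)\ge(1-o(1))\Big(\frac2{\sqrt K}-\frac1r\Big).\qquad\square$$

**Proposition 3 (proof).** The lower bound follows from Theorem 1 and from Lemma 3 applied to all the types.

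For the upper bound, let $m=\lceil\max\{6400/\mu^2,\sqrt K\}\rceil$. If $m>K$, then $K\mu^2<6400$ and the claim is trivial. Otherwise apply Lemma 2 with $s=1$, $n=mb$ and $u=2$, and let the types be the spans of the groups. Since $b\ge\log K$, we have $\varepsilon\le10/\sqrt m\le\mu/8$.

Let $x,y$ be unit vectors supported on different groups. Polarization gives $|\langle Gx,Gy\rangle|\le2n\varepsilon$, while $\|Gx\|\|Gy\|\ge n/4$. Thus $\|P_\tau P_{\tau'}\|_{\rm op}\le8\varepsilon\le\mu$. By (1),

$$\mathcal C_1(\mathcal Q)\le C(m/K+2/m)\le3Cm/K,$$

which has the stated order because $K\mu^2\ge6400$. □

### C.4 Deterministic decompositions

**Theorem 3(i) (proof).** Choose a $B$-dimensional space $V$ containing all the types, and enlarge each type to dimension $b$ inside $V$.

*Pairing.* Two $b$-dimensional subspaces have principal bases $(u_l)$ and $(v_l)$, with $\langle u_l,v_l\rangle\ge0$ and $\langle u_l,v_{l'}\rangle=0$ for $l\ne l'$. The span of the orthogonal vectors $u_l+v_l$ holds at least half the energy of every vector in either subspace. Pair the types in this way, leaving one unchanged if $K$ is odd. We obtain $K'=\lceil K/2\rceil$ matrices $U_i$ with $b$ orthonormal columns in $V$. Every unit $z\in\bigcup_\tau S_\tau$ has $\|U_i^\top z\|\ge1/\sqrt2$ for some $i$.

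*Splitting the spectrum.* Let $U=[U_1,\dots,U_{K'}]$ and fix an integer $1\le m\le K/2$. Let $H\subseteq V$ be a top-$mb$ eigenspace of $UU^\top$. Since $\operatorname{tr}UU^\top\le B$, the other eigenvalues are at most $K/m$. So

$$A=\sqrt{m/K}\;U^\top(P_V-P_H)$$

is a contraction. As $d\ge2B$, there is an isometry $J:\mathbb R^{K'b}\to V^\perp$. The matrix $W=A^\top+J(I-AA^\top)^{1/2}$ has orthonormal columns orthogonal to $H$, and $W^\top z=Az$ for $z\in V$.

Let $\mathcal Q$ consist of the $K'$ blocks of $W$ together with $m$ blocks cut from an orthonormal basis of $H$. It has at most $K$ types. Take a unit $z\in\bigcup_\tau S_\tau$. If $\|P_Hz\|\le1/3$, then for some $i$,

$$\|W_i^\top z\|^2\ge\frac mK\Big(\frac1{\sqrt2}-\frac13\Big)^2\ge\frac m{9K}.$$

Otherwise some block of $H$ retains at least $1/(9m)$. Choosing $m=\lfloor\sqrt K\rfloor$ proves the claim when $b\ge\log K$, and also when $K$ is bounded by an absolute constant.

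*Narrow types.* Suppose $b<\log K$ and $K$ is large. Take $m=\lceil K\sqrt\beta\,\rceil\le K/2$, and put $n=mb\in[\sqrt K,K\log K]$. Choose the basis of $H$ uniformly at random. A fixed unit $y\in H$ then has coordinates distributed as $g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^n$. For large $n$,

$$\Pr\Big[\|y\|_\infty<\tfrac12\sqrt{\tfrac{\log n}n}\Big]\le\Pr\big[\|g\|_\infty<\sqrt{\log n}\big]+\Pr\big[\|g\|>2\sqrt n\big]\le2e^{-n^{1/3}}.$$

Here we used $\Pr[|g_1|\ge\sqrt{\log n}]\ge c/\sqrt{n\log n}$ and (F1).

The unit spheres of the spaces $P_HS_\tau$ have a $1/n$-net of total size at most $K(3n)^b=e^{O(\log^2K)}$. By a union bound, some basis gives $\|y\|_\infty\ge\frac14\sqrt{(\log n)/n}$ on all these spheres. An item with $\|P_Hz\|>1/3$ now retains at least $(\log n)/(144n)$. This is at least $c\sqrt\beta$, because $n\le2B\sqrt\beta$ and $\log n\ge\frac12\log K\ge\beta B/4$. Every other item retains at least $m/(9K)\ge\sqrt\beta/9$. □

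**Theorem 3(ii) (proof).** Let $n=\lfloor B/2\rfloor$. Divide the vectors $v_i$ of (F4) into $K$ groups of size at most $b$, and let $\mathcal S$ consist of their spans. If $\Pi$ projects onto $\mathbb R^n$, then $\sum_iv_iv_i^\top=2\Pi$.

Given $\mathcal Q$, put $Q_0=I-\sum_{j\ge1}Q_j$. If $\|Q_0v_i\|^2\ge1/2$ for some $i$, then $z=Q_0v_i/\|Q_0v_i\|$ has $R_1(\mathcal S,z)\ge1/2$ and $R_1(\mathcal Q,z)=0$.

Otherwise let $(q_l)$ be a union of orthonormal bases of the blocks. Then $2\sum_l\|\Pi q_l\|^2=\sum_i\|(I-Q_0)v_i\|^2\ge n$. By (F4) and $\|\Pi q_l\|\le1$,

$$\sum_{i,l}|\langle v_i,q_l\rangle|\ge c\sqrt n\sum_l\|\Pi q_l\|^2\ge\tfrac c2\,n^{3/2}.$$

So some $v=v_i$ has $\sum_l|\langle v,q_l\rangle|\ge c\sqrt n/4$. Cauchy–Schwarz within each block gives $\sum_{j\ge1}\|Q_jv\|\ge c'\sqrt K$ for an absolute $c'>0$.

Let $N\le K$ be the number of nonzero terms in this sum. A second use of Cauchy–Schwarz gives $N\ge c'^2K$. The unit vector

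$$z=\frac1{\sqrt N}\sum_{j\ge1:\,Q_jv\ne0}\frac{Q_jv}{\|Q_jv\|}$$

has $R_1(\mathcal Q,z)=1/N\le1/(c'^2K)$ and $R_1(\mathcal S,z)\ge\langle z,v\rangle^2\ge c'^2$. □
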